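# Algorithmic Regularization in Over-parameterized Deep Gated Networks: Gradient Descent Learns Multi-index Models from Õ(d) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient descent on an over-parameterized deep network learns a general class of low-dimensional targets from a nearly optimal number of samples. The student has gated quadratic activations, a $d\times d$ first layer with small random initialization, and arbitrarily wide upper layers. All layers are trained together on one training set, with one constant step size, no regularizer and no added noise.

Suppose the label depends on a fixed number $r$ of directions of a Gaussian input and has leap at most two. Given $d\,\mathrm{polylog}(d)$ samples, gradient descent reaches any fixed excess test error in $O(\log d)$ iterations, and the first layer stays close to rank $r$ throughout. The theorem covers every convex teacher of polynomial growth. If the student also predicts the square of the label, it covers every bias-free ReLU teacher of any depth.

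## 1 Introduction

A large network can fit its training set in many ways, and most of them predict badly. Which fit is found depends on the optimizer. Li, Ma and Zhang [LMZ18] made this precise for matrix sensing and for one-hidden-layer networks with quadratic activations. Started from a small initialization, their iterates stay near matrices of low rank, so that a model with $d^2$ parameters generalizes from $\tilde O(d)$ samples. They closed by asking for such a theorem for deeper networks.

Multi-index models have since become the main test case for this question. Specially designed algorithms learn them from $O(d)$ samples when their *generative leap* is at most two, and low-degree lower bounds indicate that no efficient algorithm can do so for larger leaps [DLB25]. Much less is known about ordinary training. The guarantees we know of for general targets train one layer at a time, or use the population risk with one layer infinitely faster than the other. Those for joint training concern particular targets.

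This paper treats joint training of a deep network on the empirical risk, for all targets of leap at most two.

### 1.1 Setup and Main Results

Let $x\sim N(0,\mathrm{Id}_d)$ and $u=U^{\star\top}x$, where $U^\star\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns. The label $y\in\mathbb R^q$ may be noisy, and depends on $x$ only through $u$. The law of $(u,y)$ stays fixed as $d$ grows. We assume $\Pr(|y|>s)\le C_0\exp(-s^{c_0})$ for some $C_0,c_0>0$, and write $F(u)=\mathbb E[y\mid u]$.

**Definition 1.1.** The model has *leap at most two* if for every subspace $S\subsetneq\mathbb R^r$ there is a unit vector $v\perp S$ such that
$$\mathbb E\big[y\,\langle v,u\rangle\mid \mathrm{Id}_Su\big]\not\equiv0\qquad\text{or}\qquad \mathbb E\big[y\,(\langle v,u\rangle^2-1)\mid \mathrm{Id}_Su\big]\not\equiv0 .$$

Here $\mathrm{Id}_S$ is the projection onto $S$. In words, whichever directions are already known, some further direction shows up in a first or second conditional moment.

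The student has a linear first layer $W\in\mathbb R^{d\times d}$, then $L$ gated layers of width $n$, then an output layer $A\in\mathbb R^{q\times n}$:
$$h_0=(1,Wx),\qquad h_l=\frac1{\sqrt n}\,(B_lh_{l-1})\odot(C_lh_{l-1}),\qquad \hat y(x)=Ah_L .$$
This is the bilinear version of the gated linear unit [Sha20]. Each unit is a difference of two quadratic activations.

Given $m$ independent samples, we minimize the squared loss, truncated as in [LMZ18] but smoothly:
$$\tilde f=\frac1{2m}\sum_{i=1}^m\chi\!\left(\frac{|Wx_i|^2}{\log^2d}\right)|y_i-\hat y(x_i)|^2 .$$
Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

All initial weights are independent centered Gaussians. Their variance is $\alpha^2/d$ in $W$, $1$ in $B_l$ and $C_l$, and $\beta^2/d$ in $A$. We run full-batch gradient descent on all the weights with step size $\eta$.

**Theorem 1.2.** *Fix a model of leap at most two and $\varepsilon>0$. For every sufficiently large depth $L$ there is $c>0$ such that, for all $\beta,\eta\in(0,c]$, there are constants $C,d_0$ with the following property. Suppose*
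$$d\ge d_0,\qquad d\log^Cd\le m\le d^2,\qquad n\ge d^C,\qquad d^{-10}\le\alpha\le 1/d .$$
*Then, with probability at least $1-C/d$, every iteration $t\le (m/d)^{1/10}$ satisfies*
$$\|W_t(\mathrm{Id}-U^\star U^{\star\top})\|_F\le(d/m)^{1/3}, \tag{1.1}$$
*and every iteration with $C\log d\le t\le (m/d)^{1/10}$ satisfies*
$$\mathbb E_x\,\big|\hat y_t(x)-\mathbb E[y\mid x]\big|^2\le\varepsilon . \tag{1.2}$$

The sample size does not depend on the width. It is optimal in $d$ up to logarithms, since even a linear target needs $\Omega(d)$ samples. By contrast, rotation-invariant kernel methods with this many samples learn only the affine part of the target [GMMM21].

The architecture alone does not explain the bound. At these widths the student can represent every polynomial of degree $2^L$ in $d$ variables, so for $L\ge2$ it can fit arbitrary labels. The regularization (1.1) comes from the algorithm.

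The theorem has three limitations.

- The constants depend on the model and on $\varepsilon$, and they are not explicit. This includes the exponent of the width.
- The loss is the squared loss.
- The student must be gated. We do not treat ReLU students.

**Insights of the analysis.** We do not try to describe the trajectory. The proof turns on one quantity, its *length*, which we bound by a constant independent of $d$. This bound has three consequences.

- It limits the amplification of the irrelevant input directions, which gives (1.1).
- It prevents training from erasing the random curvature in the upper layers. That curvature turns every bad stationary point into a strict saddle.
- It allows only a constant number of plateaus. The randomness of the initialization is then enough to leave all of them in $O(\log d)$ steps.

### 1.2 Extensions to ReLU Teachers and Classification

**Theorem 1.3.** *Let $h:\mathbb R^r\to\mathbb R$ be nonconstant. The conclusions of Theorem 1.2 hold in each of the following cases.*

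*(a) The function $h$ is convex with polynomial growth, and $y=h(u)$.*

*(b) The function $h$ is continuous and positively homogeneous of degree one, and $y=(h(u),h(u)^2)$.*

Case (a) includes the quadratic teacher of [LMZ18] and all two-layer ReLU teachers with positive output weights. Case (b) includes every ReLU network without biases whose first layer has rank $r$. Its depth and the signs of its weights are arbitrary, and no genericity is assumed.

For classification, take $y$ to be the one-hot label. Definition 1.1 then says that the generative leap is at most two, and (1.2) says that the student learns the class probabilities. Thus gradient descent reaches, up to logarithms, the boundary for linear sample size identified in [DLB25].

**Organization.** Section 2 sets up coordinates, states three probabilistic lemmas and reviews related work. Section 3 explains the argument on the population risk. Section 4 derives Theorem 1.2 from three propositions, and Section 5 proves Theorem 1.3. The appendices prove the propositions and the probabilistic lemmas.

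**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\|\cdot\|_F$ for the Euclidean norm on parameters. Constants, including those hidden by $O(\cdot)$ and $\lesssim$, may depend on the law of $(u,y)$ and on $L$. They do not depend on $\beta,\eta\le1$ unless we say so. The dimension $d$ is always large in terms of all constants, and $o(1)$ refers to $d\to\infty$.

## 2 Preliminaries and Related Work

**The upper layers as a polynomial.** Put $K=2^L$. Let $\mathcal P$ be the space of polynomial maps $g:\mathbb R^d\to\mathbb R^q$ of degree at most $K$. With multi-indices $\mu$, write
$$g(z)=\sum_{|\mu|\le K}g_\mu\sqrt{\frac{K!}{(K-|\mu|)!\,\mu!}}\;z^\mu,\qquad \|g\|_F^2=\sum_\mu|g_\mu|^2,\qquad \|g\|=\sup_{|z|\le1}|g(z)| .$$
The norm $\|g\|_F$ has reproducing kernel $(1+\langle z,z'\rangle)^K$, so it is the same in every orthonormal basis. We use three facts.

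- **(P1)** We have $\|g\|\lesssim\|g\|_F$, and $\|\nabla^jg(z)\|\lesssim\|g\|(1+|z|)^K$ for all $j$.
- **(P2)** For a subspace $T$ of bounded dimension, $g\mapsto g\circ\mathrm{Id}_T$ is an orthogonal projection, and $\|g\circ\mathrm{Id}_T\|_F\lesssim\|g\|$.
- **(P3)** For a symmetric matrix $\Gamma$, the operator $\partial_\Gamma g(z)=\nabla g(z)\,\Gamma z$ is self-adjoint on $\mathcal P$, with norm at most $K\|\Gamma\|$.

The first two follow from Cauchy–Schwarz and from the equivalence of norms on polynomials in boundedly many variables. For the third, take an eigenbasis of $\Gamma$. In that basis $\partial_\Gamma$ multiplies $g_\mu$ by $\sum_i\mu_i\Gamma_{ii}$.

Let $\vartheta$ collect all weights above the first layer. Then $\hat y(x)=g(Wx)$ for some $g=g(\vartheta)\in\mathcal P$, and $\tilde f$ is a function of $\theta=(W,g)$. Put $\kappa=1+2(K-1)\beta^2/d$.

**Lemma 2.1 (Wide layers).** *Let $n>d$ and $\nu=d^{C'}n^{-1/5}$ for a suitable constant $C'$. There is a random $g_0\in\mathcal P$, independent of $W_0$ and of the data, whose coefficients have independent $N(0,\beta^2/d)$ entries, such that the following holds with probability at least $1-\nu$. We have $\|g(\vartheta_0)-g_0\|_F\le\nu$, and whenever $\|\vartheta-\vartheta_0\|_F\le d$,*
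$$\|\nabla_\vartheta g\,(\nabla_\vartheta g)^\top-\kappa\,\mathrm{Id}\|\le\nu,\qquad \|\nabla_\vartheta^2g\|\le\nu .$$

Gradient descent on the network is therefore close to the *ideal iteration*
$$\Phi(\theta)=\theta-\eta V(\theta),\qquad V=(\nabla_W\tilde f,\ \kappa\nabla_g\tilde f).$$

**Signal and error.** By rotation invariance we may take $x=(u,x^\perp)$. Split $W=(Z,E)$ accordingly, with $Z\in\mathbb R^{d\times r}$. We call $X=(Z,g)$ the signal and $E$ the error, and also write $\theta=(X,E)$. The left side of (1.1) is $\|E_t\|_F$.

Define the residual $R$, the population risk $\bar f$, and a symmetric $d\times d$ matrix $D(X)$ by
$$R=y-g(Zu),\qquad \bar f(X)=\tfrac12\mathbb E|R|^2,\qquad e^\top D(X)e=\mathbb E|\partial_eg(Zu)|^2-\mathbb E\langle R,\partial_e^2g(Zu)\rangle .$$
At $E=0$, the Hessian of $\frac12\mathbb E|y-g(Wx)|^2$ is the block diagonal operator
$$\mathcal H(X)[\Delta X,\Delta E]=\big(\nabla^2\bar f(X)\Delta X,\ D(X)\Delta E\big).$$

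Fix the scales
$$N=\lfloor(m/d)^{1/10}\rfloor,\qquad \delta=(d/m)^{1/7},\qquad w=(d/m)^{1/3},\qquad \xi=(d/m)^{0.45}.$$
Under the hypotheses of Theorem 1.2,
$$N\delta=o(1),\qquad d^{-1/2}+N\xi=o(w). \tag{2.1}$$

For a constant $M$, to be fixed in Lemma 3.2, define the convex set
$$\Omega=\{\theta:\ \|Z\|_F\le M,\ \|g\|\le M,\ \|E\|_F\le w\}.$$
By (P1), $\bar f$ and its first three derivatives are bounded by constants on $\Omega$. So are $\mathcal H$ and its Lipschitz constant.

The next lemma takes the place of the restricted isometry property. It is the only fact we use about the data.

**Lemma 2.2 (Data).** *With probability $1-O(1/d)$, all $\theta=(X,E)\in\Omega$ satisfy*
$$\|V(X,0)-(\nabla\bar f(X),0)\|_F\le\xi,\qquad \|\nabla V(\theta)-\mathcal H(X)\|\le\delta,\qquad \|\nabla^2V(\theta)\|\le d^2 .$$

Integrating the second bound from $(X,0)$ to $(X,E)$ gives
$$\big\|V(\theta)-\big(\nabla\bar f(X),\,D(X)E\big)\big\|_F\le\xi+\delta\|E\|_F . \tag{2.2}$$

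**Lemma 2.3 (Initialization).** *There are constants $c_1,C_1>0$ such that, with probability $1-O(1/d)$, the pair $(W_0,g_0)$ has the following properties.*

*(a) $\|W_0\|_F\le2d^{-1/2}$ and $\|g_0\|\le C_1\beta$.*

*(b) Let $J:\mathbb R^r\to\mathbb R^d$ be any linear isometry. Let $\lambda$ be any linear functional on polynomial maps $\mathbb R^r\to\mathbb R^q$ of degree at most $K-2$. Then*
$$\lambda\big((\partial_e^2g_0)\circ J\big)\ge c_1\beta\,\|\lambda\|\,|e|^2$$
*for all $e$ in some subspace of dimension at least $c_1d$.*

Let $\mathcal O$ be the set of pairs with these two properties.

### 2.1 Related Work

**Algorithmic regularization.** The bias of small initialization in matrix factorization was proposed in [GWB+17] and proved under the restricted isometry property in [LMZ18]. It was extended to random initialization in [SS21]. Our split into signal and error, and the truncation of the loss, come from [LMZ18]. For infinitely wide two-layer networks, [CB20] identifies the limit of training, assuming convergence and without a bound on time.

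**Multi-index models.** The staircase and leap notions are due to [ABM22, ABM23], which give guarantees for layer-wise training on particular families. Large first-layer steps are studied in [DLS22, DKL+24]. Two works are closest to ours.

- [ZWFL25] obtains nearly linear sample complexity for generic multi-index models, using layer-wise training and a nondegeneracy assumption.
- [BBP23] treats general targets on the population risk, with an orthonormal first layer and an infinitely faster link function.

Joint training has been analyzed for XOR [Gla24] and for linear targets [TXS26]. Recent work on full-batch descent includes single-index models [KJW+26] and thresholds for the onset of feature learning [MW26]. Deep ReLU teachers are learned in [CKM21, DLB25] by spectral algorithms. The idea of transforming the labels in Theorem 1.3(b) comes from those two papers.

**Techniques.** Conservation laws between layers go back to work such as [DHL18]. The one we use appears as a regularizer for Tucker decomposition in [FG22]. Length bounds from the Łojasiewicz inequality [Loj65] are classical; see [Jos23] for gradient descent. Our escape argument adapts the thin-region argument of [JGN+17], which perturbs the iterates. Without perturbations, passing many saddles can take exponential time [DJL+17]. Lemma 2.1 is a tangent kernel computation in the style of [JGH18, LZB20]. It concerns only the upper layers, and the first layer moves far outside the kernel regime.

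## 3 Proof Overview and Population Case

We prove that three properties sustain each other.

1. If the signal stays bounded, its path has bounded length.
2. If the path has bounded length, the error stays small.
3. If the path has bounded length and the error is small, the layers stay balanced, and so the signal stays bounded.

The bound in step 3 does not depend on the bound assumed in step 1, so the loop closes. We then show that a path of bounded length cannot linger near a bad stationary point.

### 3.1 Warm-up: The Population Risk

For every $p\in\mathcal P$ we have $\langle\nabla_g\bar f,p\rangle=-\mathbb E\langle R,p(Zu)\rangle$. This depends only on the restriction of $p$ to the column span of $Z$. By (P2),
$$|\langle\nabla_g\bar f(X),p\rangle|\lesssim\|\nabla\bar f(X)\|_F\,\|p\| . \tag{3.1}$$

**Lemma 3.1 (Error dynamics).** *If $\|g\|\le M$, then $D(X)\succeq-O(\|\nabla\bar f(X)\|_F)\,\mathrm{Id}$.*

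*Proof.* Drop the nonnegative term in the definition of $D$, and apply (3.1) to $p=\partial_e^2g$. ∎

To first order the error follows $\dot E=-DE$. Its growth rate is therefore at most a constant times the speed of the signal. Waiting on a plateau costs almost nothing.

Next, differentiating $g(Zu)$ in two ways gives, for symmetric $\Gamma$,
$$\langle\nabla_Z\bar f,\Gamma Z\rangle=\langle\nabla_g\bar f,\partial_\Gamma g\rangle . \tag{3.2}$$
With $\gamma=g-g_0$, define the imbalance
$$Q_\Gamma(X)=\langle Z,\Gamma Z\rangle-\langle\gamma,\partial_\Gamma\gamma\rangle .$$
When $g_0=0$, (3.2) and (P3) show that gradient flow conserves $Q_\Gamma$. This is where gating matters: it produces a kernel for which (P3) holds.

**Lemma 3.2 (Balance implies boundedness).** *There is a constant $M$ with the following property. Suppose that $\|g_0\|\le1$, that $\bar f(X)\le\mathbb E|y|^2+2$, and that $|Q_\Gamma(X)|\le1$ for all symmetric $\Gamma$ with $\|\Gamma\|\le1$. Then $\|Z\|_F$, $\|\gamma\|_F$ and $\|g\|$ are at most $M-1$.*

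*Proof.* Take a singular value decomposition $Z=\sum_{i\le r}s_ie_iv_i^\top$. Complete the $e_i$ to an orthonormal basis and expand in that basis. Choosing $\Gamma=e_ie_i^\top$ with $i\le r$, and then $\Gamma=\sum_{i>r}e_ie_i^\top$, gives
$$\Big|s_i^2-\sum_\mu\mu_i|\gamma_\mu|^2\Big|\le1,\qquad \sum_\mu\Big(\sum_{i>r}\mu_i\Big)|\gamma_\mu|^2\le1 .$$
The second inequality controls all $\mu$ not supported on $\{1,\dots,r\}$.

Boundedly many $\mu$ remain. For these, $|g_\mu-\gamma_\mu|\lesssim1$ by (P2). The polynomial $u\mapsto g(Zu)$ has bounded $L^2$ norm, so its coefficients are bounded:
$$|g_\mu|\prod_i s_i^{\mu_i}\lesssim1 .$$
If $|\gamma_\mu|^2\ge2$, the first inequality gives $s_i\ge1$ whenever $\mu_i>0$, and hence $|g_\mu|\lesssim1$. In either case $|\gamma_\mu|\lesssim1$.

Thus $\|\gamma\|_F\lesssim1$, and $\|g\|\lesssim1$ follows. Finally, $\Gamma=\mathrm{Id}$ gives $\|Z\|_F^2\le1+K\|\gamma\|_F^2$. ∎

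We fix this $M$ for the rest of the paper.

**Lemma 3.3 (A dimension-free gradient inequality).** *There are a finite set $\mathcal C\subset\mathbb R$ and $a\in(0,1]$, independent of $d$, such that whenever $\|Z\|_F,\|g\|\le M$,*
$$\mathrm{dist}(\bar f(X),\mathcal C)\lesssim\|\nabla\bar f(X)\|_F^{1+a}.$$

*Proof.* Write $Z=JZ'$, where $J:\mathbb R^r\to\mathbb R^d$ is an isometry, and put $g'=g\circ J$. Then $\bar f(X)=P(Z',g')$, where
$$P(Z',g')=\tfrac12\mathbb E|y-g'(Z'u)|^2$$
is a fixed polynomial on a fixed finite-dimensional space. Its gradient is an orthogonal projection of $\nabla\bar f(X)$. By (P2), $(Z',g')$ lies in a fixed compact set.

The Łojasiewicz inequality [Loj65] states that every point $p_0$ has a neighborhood on which $|P-P(p_0)|\le C\|\nabla P\|_F^{1+a}$, for some $C,a>0$. Cover the compact set by finitely many such neighborhoods. Let $\mathcal C$ consist of the corresponding values $P(p_0)$, and let $a$ be the minimum of $1$ and the corresponding exponents. ∎

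## 4 Proof Outline of the Main Theorem

**Choice of depth.** Let $F_K$ be the $L^2$ projection of $F$ onto polynomials of degree at most $K$. Put $\mathrm{He}_1(s)=s$ and $\mathrm{He}_2(s)=s^2-1$. We take $L$ so large that:

- **(D1)** $\mathbb E|F-F_K|^2\le\varepsilon/4$.
- **(D2)** For every $S\subsetneq\mathbb R^r$ there are a unit $v\perp S$, an index $k\in\{1,2\}$ and a polynomial map $p$ of degree at most $K-2$ with $\mathbb E[\langle y,p(\mathrm{Id}_Su)\rangle\,\mathrm{He}_k(\langle v,u\rangle)]\ne0$.

To see that (D2) can be arranged, fix $S$. Definition 1.1 and the density of polynomials give such a $p$ of some degree. Rotating $p$ and $v$ handles all nearby subspaces. Compactness of the Grassmannians then gives a uniform degree.

From now on, fix data that satisfy Lemma 2.2. Let $C_2\ge1$ be a constant that bounds $\|\nabla V\|$, $\|\mathcal H\|$ and the Lipschitz constant of $\mathcal H$ on $\Omega$. We assume that $\beta$ and $\eta$ are below a small constant, and in particular that $\eta C_2\le1/2$. Write $G_t=\|\nabla\bar f(X_t)\|_F$.

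The first proposition carries out the loop of Section 3.

**Proposition 4.1 (Bounded length).** *Let $\theta_0,\theta_1,\dots$ satisfy $\|W_0\|_F\le2d^{-1/2}$ and $\|g_0\|\le2C_1\beta$. Suppose that $\|\theta_{t+1}-\Phi(\theta_t)\|_F\le\eta\xi$ whenever $t<N$ and $\theta_0,\dots,\theta_t\in\Omega$. Then, for all $s\le t\le N$:*

*(a) $\|Z_t\|_F$, $\|g_t\|$ and $\|g_t-g_0\|_F$ are at most $M-1$, and $\|E_t\|_F\le w/2$.*

*(b) $\bar f(X_t)\le\bar f(X_s)+N\delta^2$.*

*(c) $\sum_{i<N}\eta G_i\le C_3$ for a constant $C_3$, and $\|X_{i+1}-X_i\|_F\le\eta(G_i+\delta)$ for $i<N$.*

The second says that, within reach of this path, the only approximate local minima are good ones.

**Proposition 4.2 (Bad stationary points are strict saddles).** *There is $\zeta\in(0,1)$, depending also on $\beta$ and $\varepsilon$, with the following property. Let $g_0$ be as in Lemma 2.3, and let $\|Z\|_F$, $\|g\|$ and $\|g-g_0\|_F$ be at most $M$. If*
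$$\|\nabla\bar f(X)\|_F\le\zeta\qquad\text{and}\qquad\nabla^2\bar f(X)\succeq-\zeta\,\mathrm{Id},$$
*then $\mathbb E|F(u)-g(Zu)|^2\le\varepsilon/2$.*

The third says that a saddle reached at time $s$ is left by time $O(s)$. Put $\rho=\zeta/(8C_2)$.

**Proposition 4.3 (Escape without noise).** *There is an integer $b\ge2$, depending also on $\beta$, $\eta$ and $\zeta$, with the following property. For an integer $s$ with $\log d\le s\le N/b$, let $\mathcal B_s$ be the set of $\theta_0\in\mathcal O$ whose ideal trajectory satisfies*
$$\sum_{s\le t<bs}\eta G_t\le\rho\qquad\text{and}\qquad\lambda_{\min}(\nabla^2\bar f(X_s))<-\zeta .$$
*Then $\Pr[(W_0,g_0)\in\mathcal B_s]\le1/d$.*

**Proof of Theorem 1.2.** We first consider the ideal trajectory from $(W_0,g_0)$. Let $j_0=\lceil C_3/\rho\rceil$ and $s_j=b^j\lceil\log d\rceil$. Then $s_{j_0}=O(\log d)$, and $s_{j_0}\le N$ when $C$ and $d$ are large. Here and in the rest of this proof, constants may depend on $\beta,\eta,\varepsilon$.

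With probability $1-O(1/d)$, the initial point lies in $\mathcal O$ and in none of $\mathcal B_{s_0},\dots,\mathcal B_{s_{j_0-1}}$. By Proposition 4.1(c), some $s=s_j$ with $j<j_0$ has $\sum_{s\le t<bs}\eta G_t\le\rho$. Hence $\nabla^2\bar f(X_s)\succeq-\zeta\,\mathrm{Id}$.

In this window the signal moves by at most $2\rho$, and the smallest $G_t$ is $o(1)$. Therefore $G_s\le2C_2\rho+o(1)\le\zeta$. Proposition 4.2 now gives
$$2\bar f(X_s)\le\mathbb E|y-F(u)|^2+\varepsilon/2 . \tag{4.1}$$

Now consider the network, and put $\theta_t^{\rm net}=(W_t,g(\vartheta_t))$. While these points lie in $\Omega$, the gradient of $\tilde f$ is bounded by (2.2). By Lemma 2.1 and induction, each step then moves $\vartheta$ by $O(1)$, so $\|\vartheta_t-\vartheta_0\|_F\lesssim N=o(d)$. The chain rule and Taylor's formula give
$$\|\theta^{\rm net}_{t+1}-\Phi(\theta^{\rm net}_t)\|_F\lesssim\nu .$$
For $n\ge d^C$, Proposition 4.1 therefore applies to $\theta^{\rm net}_t$. This proves (1.1).

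The map $\Phi$ is $2$-Lipschitz on $\Omega$, so $\|\theta_s^{\rm net}-\theta_s\|_F\lesssim2^s\nu$. This is $o(1)$ when $C$ is large, because $s=O(\log d)$. Thus the network satisfies (4.1) at time $s$, up to $o(1)$. By Proposition 4.1(b), it does so at all times from $s$ to $N$.

Finally, $2\bar f(X)=\mathbb E|y-F(u)|^2+\mathbb E|F(u)-g(Zu)|^2$. On $\Omega$, (P1) gives $\mathbb E|g(Wx)-g(Zu)|^2\lesssim w^2$. Together these prove (1.2). ∎

## 5 Convex Teachers and Deep ReLU Teachers

**Proof of Theorem 1.3.** The directions along which $h$ is constant form a subspace. After removing it, we may assume there is no such direction. The tail condition holds because $h$ has polynomial growth. It remains to check Definition 1.1. Suppose that it fails for some $S\subsetneq\mathbb R^r$.

(a) Take a unit $v\perp S$. For a convex function $\psi$ of one variable with polynomial growth, and $s\sim N(0,1)$, the number $\mathbb E[\psi(s)\mathrm{He}_2(s)]$ is the integral of the Gaussian density against the measure $\psi''$. It is nonnegative, and it vanishes only if $\psi$ is affine.

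Since $\mathbb E[h(u)\mathrm{He}_2(\langle v,u\rangle)]=0$, the function $h$ is affine on almost every line parallel to $v$. By continuity it is affine on all of them, and by convexity their slopes agree. The common slope is $\mathbb E[h(u)\langle v,u\rangle]=0$. Thus $h$ is constant along $v$, a contradiction.

(b) Let $\omega$ be a standard Gaussian vector in $S^\perp$. For $z\in S$, $\sigma\ge0$ and $j\in\{1,2\}$, put
$$\mu_j(z,\sigma)=\mathbb E\,h(z+\sigma\omega)^j .$$
Differentiating the Gaussian density gives
$$\partial_\sigma\mu_j(z,1)=\mathbb E\big[h(z+\omega)^j\,(|\omega|^2-\dim S^\perp)\big].$$
The right side is a sum of the second conditional moments in Definition 1.1. It vanishes for almost every $z$, and by continuity for every $z$.

By homogeneity, $\partial_\sigma\mu_j(z,\sigma)=\sigma^{j-1}(\partial_\sigma\mu_j)(z/\sigma,1)=0$ for all $\sigma>0$. Hence $\mu_j(z,1)=\mu_j(z,0)=h(z)^j$. Taking $j=1$ and $j=2$ shows that $h(z+\omega)$ has variance zero. So $h$ is constant along $S^\perp$, a contradiction. ∎

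## 6 Conclusions

Small initialization regularizes a deep gated network much as it does a matrix factorization. The first layer stays near the teacher's subspace, and joint training learns every multi-index model of leap at most two from $\tilde O(d)$ samples.

Two parts of the question in [LMZ18] are not settled here. A ReLU student would need substitutes for the conservation law behind Lemma 3.2 and for the finite-dimensional reduction behind Lemma 3.3. The logistic loss would need an argument that allows the weights to diverge. It would also be valuable to make the constants explicit and to let $r$ grow with $d$.

## A Proof of Main Propositions

### A.1 Proof of Proposition 4.1

For small $\beta$ we have $\|g_0\|\le1$ and $\bar f(X_0)\le\mathbb E|y|^2+1$. So (a) holds at time $0$, by Lemma 3.2 and (2.1). Assume that (a) holds up to time $t<N$. We prove (b) and (c) for the steps $s\le t$, and then (a) at time $t+1$.

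**Descent.** By (2.2), for $s\le t$,
$$X_{s+1}=X_s-\eta(\nabla\bar f(X_s)+e_s),\qquad\|e_s\|_F\le2\xi+\delta w\le\delta . \tag{A.1}$$
This is the step bound in (c). For small $\eta$ it also gives $\|Z_{t+1}\|_F,\|g_{t+1}\|\le M$. Since $\eta C_2\le1$, smoothness yields
$$\bar f(X_{s+1})\le\bar f(X_s)-\tfrac\eta2G_s^2+\tfrac\eta2\delta^2 .$$
This proves (b). It also shows that $\phi_s=\bar f(X_s)-s\eta\delta^2$ decreases by at least $\eta G_s^2/2$ at step $s$. In particular, $\sum_{s\le t}\eta G_s^2\lesssim1$.

**Length.** For $\tau\in\{\delta,2\delta,4\delta,\dots\}$, let $I_\tau=\{s\le t:\tau<G_s\le2\tau\}$. This set is empty unless $\tau\lesssim1$.

For $s\in I_\tau$, Lemma 3.3 places $\bar f(X_s)$ within $O(\tau^{1+a})$ of $\mathcal C$. Step $s$ changes $\bar f$ by $O(\tau^2)$. So the interval $[\phi_{s+1},\phi_s]$ lies within $O(\tau^{1+a}+N\delta^2)$ of the finite set $\mathcal C$. These intervals have disjoint interiors, and therefore
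$$\sum_{s\in I_\tau}\eta G_s\le\frac1\tau\sum_{s\in I_\tau}\eta G_s^2\lesssim\tau^a+\frac{N\delta^2}\tau .$$
Sum the two geometric series over $\tau$, and add at most $N\delta$ for the steps with $G_s\le\delta$. This gives
$$\sum_{s\le t}\eta G_s\lesssim1+N\delta\lesssim1 . \tag{A.2}$$
The constant does not depend on $t$, $\beta$ or $\eta$.

**Signal.** Let $\Gamma$ be symmetric with $\|\Gamma\|\le1$. By (A.1), (P3) and the induction hypothesis,
$$Q_\Gamma(X_{s+1})-Q_\Gamma(X_s)=-2\eta\Big(\langle\nabla_Z\bar f,\Gamma Z_s\rangle-\langle\nabla_g\bar f,\partial_\Gamma(g_s-g_0)\rangle\Big)+O(\eta\delta+\eta^2G_s^2).$$
By (3.2), the bracket equals $\langle\nabla_g\bar f,\partial_\Gamma g_0\rangle$. By (3.1) and (P1), this is $O(\beta G_s)$. Summing over $s$ and using (A.2),
$$|Q_\Gamma(X_{t+1})|\lesssim\|Z_0\|_F^2+\beta+N\delta+\eta .$$
For small $\beta$ and $\eta$, the left side is thus at most $1$. Lemma 3.2 gives the first three bounds in (a) at time $t+1$.

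**Error.** By Lemma 3.1 and $\eta\|D\|\le1/2$, we have $\|\mathrm{Id}-\eta D(X_s)\|\le1+O(\eta G_s)$. So (2.2) gives
$$\|E_{s+1}\|_F\le\big(1+O(\eta G_s)+\eta\delta\big)\|E_s\|_F+2\eta\xi .$$
By (A.2) and (2.1), $\|E_{t+1}\|_F\lesssim d^{-1/2}+N\xi=o(w)$. This completes the induction. ∎

### A.2 Proof of Proposition 4.2

Suppose the claim fails. Then there is a sequence of counterexamples with $\zeta\to0$ and $d\to\infty$. For each, write $Z=JZ'$ and $g'=g\circ J$ as in Lemma 3.3. Along a subsequence, $(Z',g')\to(Z_\infty,g_\infty)$. Put $R_\infty=y-g_\infty(Z_\infty u)$, and let $S$ be the row space of $Z_\infty$.

By (3.1), $R_\infty$ is orthogonal to all polynomials of degree at most $K$ in $Z_\infty u$. If $S=\mathbb R^r$, this means $g_\infty(Z_\infty u)=F_K(u)$. By (D1), the errors then converge to a limit of at most $\varepsilon/4$, a contradiction.

So $S$ is proper. Take $v$ and $k$ from (D2). On polynomial maps of degree at most $K-2$, define
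$$\lambda(p)=\mathbb E\big[\langle R_\infty,p(Z_\infty u)\rangle\,\langle v,u\rangle^k\big]=\mathbb E\big[\langle y,p(Z_\infty u)\rangle\,\mathrm{He}_k(\langle v,u\rangle)\big].$$
The equality uses the orthogonality just noted and the independence of $\langle v,u\rangle$ and $Z_\infty u$. Polynomials in $Z_\infty u$ are the same as polynomials in $\mathrm{Id}_Su$, so $\lambda\neq0$.

Return to a member of the sequence. Consider unit vectors $e$ with
$$J^\top e=0,\qquad(\partial_eg)\circ J=0 . \tag{A.3}$$
These are boundedly many linear conditions on $e$. For a fixed $p$ of degree at most $K-2$, take the direction $\Delta$ given by
$$\Delta Z=ev^\top,\qquad \Delta g(z)=\langle e,z\rangle\,p(J^\top z).$$
Its norm does not depend on $d$. By (A.3), the first derivative of $g(Zu)$ in this direction is zero. Hence
$$\nabla^2\bar f(X)[\Delta,\Delta]=-2\,\mathbb E\big[\langle R,p(Z'u)\rangle\langle v,u\rangle\big]-\mathbb E\big[\langle R,\partial_e^2g(Zu)\rangle\langle v,u\rangle^2\big]. \tag{A.4}$$

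**Case $k=1$.** The first term tends to $-2\lambda(p)$. The second is bounded and does not involve $p$. Choose $p$ with $\lambda(p)$ large. Then (A.4) is eventually below $-1$.

**Case $k=2$.** Take $p=0$. Since $(\partial_e^2g)\circ J$ is bounded, (A.4) equals $-\lambda((\partial_e^2g)\circ J)+o(1)$, uniformly in $e$.

Write $g=g_0+\gamma$. On the kernel of $J^\top$, the quadratic form $e\mapsto\lambda((\partial_e^2\gamma)\circ J)$ has Frobenius norm $O(\|\lambda\|\,\|\gamma\|_F)$. Indeed, in a basis adapted to $J$, its entries on and above the diagonal are bounded combinations of disjoint sets of coefficients of $\gamma$. So only $O(1/\beta^2)$ of its eigenvalues lie below $-c_1\beta\|\lambda\|/2$.

The subspace in Lemma 2.3(b) has dimension at least $c_1d$. For large $d$, it therefore contains a unit $e$ that satisfies (A.3) and is orthogonal to the corresponding eigenvectors. For this $e$, (A.4) is at most $-c_1\beta\|\lambda\|/2+o(1)$.

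In both cases $\lambda_{\min}(\nabla^2\bar f(X))$ stays below a negative constant. This contradicts $\zeta\to0$. ∎

### A.3 Proof of Proposition 4.3

We show that $\mathcal B_s$ is very thin inside every small ball.

Let $\sigma=8^{-s}d^{-C_4}$ with $C_4$ large. Let $\mathfrak B$ be a ball of radius $\sigma$ that contains a point $\bar\theta\in\mathcal B_s$. Let $v$ be a unit eigenvector of $\mathcal H(\bar X_s)$ with eigenvalue below $-\zeta$.

**Up to time $s$.** On $\Omega$, both $\nabla\Phi$ and its inverse have norm at most $2$. By Proposition 4.1(a), the trajectory of $\bar\theta$ stays at distance at least $1/d$ from the complement of $\Omega$. By induction, every trajectory from $\mathfrak B$ is within $2^{t+1}\sigma$ of it at each time $t\le s$, and so stays in $\Omega$.

Since $\|\nabla^2V\|\le d^2$, the chain rule gives
$$\|\nabla\Phi^s(\theta)-\nabla\Phi^s(\bar\theta)\|\le4^{s+1}d^2\sigma=o(2^{-s})\qquad\text{for }\theta\in\mathfrak B .$$
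Let $e$ be the unit vector in the direction $\nabla\Phi^s(\bar\theta)^{-1}v$.

Suppose that $\theta$ and $\theta'=\theta+\tau e$, with $\tau>0$, both lie in $\mathcal B_s\cap\mathfrak B$. Let $\Delta_t$ be the difference of their trajectories. By the last display, $\Delta_s$ makes an angle $o(1)$ with $v$, and
$$\|\Delta_s\|_F\ge2^{-s-1}\tau .$$

**From time $s$ to time $bs$.** Put $H_t=\int_0^1\mathcal H(X_t+\varsigma(X'_t-X_t))\,d\varsigma$. Both trajectories lie in the convex set $\Omega$, so Lemma 2.2 gives
$$\|\Delta_{t+1}-(\mathrm{Id}-\eta H_t)\Delta_t\|_F\le\eta\delta\|\Delta_t\|_F . \tag{A.5}$$
Both signals travel a length at most $2\rho$ in this window. Hence $\sum_{s\le t<bs}\|H_{t+1}-H_t\|\le2C_2\rho=\zeta/4$.

Consider the Rayleigh quotient $\varrho_t=\langle\Delta_t,H_t\Delta_t\rangle/\|\Delta_t\|_F^2$. We have $\varrho_s\le-\zeta+o(1)$. One step affects it in three ways.

- Multiplying the vector by $\mathrm{Id}-\eta H_t$ cannot increase it. This reweights the eigenvalues $\lambda$ of $H_t$ by $(1-\eta\lambda)^2$, which is decreasing on the spectrum.
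- The error in (A.5) changes it by $O(\eta\delta)$.
- Replacing $H_t$ by $H_{t+1}$ changes it by at most $\|H_{t+1}-H_t\|$.

Since $N\delta=o(1)$, we get $\varrho_t\le-\zeta/2$ throughout the window. Therefore
$$\|\Delta_{t+1}\|_F\ge(1-\eta\varrho_t-\eta\delta)\|\Delta_t\|_F\ge(1+\eta\zeta/4)\|\Delta_t\|_F .$$
On the other hand, $\|\Delta_{bs}\|_F\le\|\Delta_s\|_F+4\rho+w\le1$. It follows that
$$\tau\le\tau_0:=2^{s+1}(1+\eta\zeta/4)^{-(b-1)s}.$$

**Volume.** Let $d_\theta\le d^{O(1)}$ be the dimension of the space of $\theta$. Every line parallel to $e$ meets $\mathcal B_s\cap\mathfrak B$ in a set of diameter at most $\tau_0$. So $\mathcal B_s$ fills at most a fraction $\sqrt{d_\theta}\,\tau_0/\sigma$ of the volume of $\mathfrak B$.

By (P2), points of $\mathcal O$ have $\|\theta\|_F\le d^{O(1)}$. All initial variances are at least $d^{-O(1)}$. For large $C_4$, the Gaussian density of $(W_0,g_0)$ thus varies by a factor at most $2$ on $\mathfrak B$. Hence
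$$\Pr(\mathcal B_s\cap\mathfrak B)\le\frac{2\sqrt{d_\theta}\,\tau_0}{\sigma}\,\Pr(\mathfrak B).$$
This holds trivially for balls that miss $\mathcal B_s$. Integrating over the center of the ball gives $\Pr(\mathcal B_s)\le2\sqrt{d_\theta}\,\tau_0/\sigma$. Since $s\ge\log d$, a large constant $b$ makes this at most $1/d$. ∎

## B Proof of Lemma 2.1

Write $a\preccurlyeq b$ for $a\le(d\log n)^{O(1)}b$. Each coefficient of a polynomial in $\mathcal P$ is a bounded combination of boundedly many of its values on $\{z\in\mathbb N^d:\sum_iz_i\le K\}$. This set has $d^{O(1)}$ points. So it suffices to prove the estimates for fixed inputs $h_0=(1,z)$ and $h_0'=(1,z')$ from this set, and take a union bound. Each event below fails with probability $\preccurlyeq n^{-1/2}$.

**At initialization.** Put $b_l=B_lh_{l-1}$ and $c_l=C_lh_{l-1}$. Given the earlier layers, $\langle h_l,h_l'\rangle$ is an average of $n$ independent terms with mean $\langle h_{l-1},h_{l-1}'\rangle^2$. By Chebyshev's inequality and induction,
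$$\langle h_l,h_l'\rangle=k_l+O(n^{-1/4}),\qquad k_l=(1+\langle z,z'\rangle)^{2^l}. \tag{B.1}$$
Gaussian tail bounds give $\|B_l\|,\|C_l\|\le3\sqrt n$ and $\|b_l\|_\infty,\|c_l\|_\infty\preccurlyeq1$. The layer Jacobians
$$J_l=n^{-1/2}\big(\mathrm{diag}(c_l)B_l+\mathrm{diag}(b_l)C_l\big)$$
therefore have norm $\preccurlyeq1$.

Fix an output coordinate. Let $a_L$ be its row of $A$, and set $a_{l-1}=J_l^\top a_l$. Given the gated layers, $a_l$ is Gaussian with covariance of norm $\preccurlyeq1$. Thus $\|a_l\|_\infty\preccurlyeq1$.

Given the gated layers, the $q$ components of $g(\vartheta_0)$ are independent Gaussians with a common covariance $(\beta^2/d)\Sigma$. By (B.1), $\|\Sigma-\mathrm{Id}\|\preccurlyeq n^{-1/4}$. Apply $\Sigma^{-1/2}$ to each component to obtain $g_0$. If $\Sigma$ is singular, draw $g_0$ independently instead.

**Second derivatives.** Move $\vartheta$ by at most $d$. Induction upward through the layers shows that $b_l$ and $c_l$ move by $\preccurlyeq1$, and $h_l$ by $\preccurlyeq n^{-1/2}$, in Euclidean norm. Next use
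$$a_{l-1}=n^{-1/2}\big(B_l^\top(c_l\odot a_l)+C_l^\top(b_l\odot a_l)\big).$$
Induction downward shows that $a_l$ moves by $\preccurlyeq1$. So the sup norm bounds hold throughout the ball.

Let a dot denote the derivative along a unit direction in $\vartheta$. The same upward induction gives $|\dot b_l|,|\dot c_l|\preccurlyeq1$ and $|\dot h_l|\preccurlyeq n^{-1/2}$. The second derivative of the output is
$$2\langle\dot a_L,\dot h_L\rangle+\frac2{\sqrt n}\sum_l\Big\langle a_l,\ \dot b_l\odot\dot c_l+(\dot B_l\dot h_{l-1})\odot c_l+b_l\odot(\dot C_l\dot h_{l-1})\Big\rangle .$$
We have $\|\dot b_l\odot\dot c_l\|_1\preccurlyeq1$ and $|a_l\odot b_l|,|a_l\odot c_l|\preccurlyeq\sqrt n$. So this expression is $\preccurlyeq n^{-1/2}$ in absolute value.

**The Gram matrix.** Let $M_l$ be the Jacobian of $h_l$ with respect to all gated weights, times the transpose of that of $h_l'$. Then $\|M_l\|\preccurlyeq1/n$, and so $\|M_l\|_F\preccurlyeq n^{-1/2}$. The block of the Gram matrix for the inputs $z,z'$ is
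$$\langle h_L,h_L'\rangle\,\mathrm{Id}+AM_LA^\top .$$
At initialization, given the gated layers, the last term has mean $(\beta^2/d)\,\mathrm{tr}(M_L)\,\mathrm{Id}$. Its entries have variance $\preccurlyeq1/n$.

Given the earlier layers, $\mathrm{tr}\,M_l$ is an average of $n$ independent terms, one for each unit of layer $l$. They have variance $\preccurlyeq1$ and mean
$$2\langle h_{l-1},h'_{l-1}\rangle^2+2\langle h_{l-1},h'_{l-1}\rangle\,\mathrm{tr}\,M_{l-1}+2h_{l-1}'^{\top}M_{l-1}h_{l-1}.$$
The last summand is $\preccurlyeq1/n$, and $M_0=0$. By Chebyshev's inequality and induction, $\mathrm{tr}\,M_l=(2^{l+1}-2)k_l$ up to an error $\preccurlyeq n^{-1/4}$.

So at $\vartheta_0$ the block equals $\kappa k_L\,\mathrm{Id}$ up to that error, and $k_L$ is the reproducing kernel of $\mathcal P$. The bound on second derivatives extends this estimate to the whole ball. ∎

## C Concentration Properties

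**Proof of Lemma 2.2.** Let $\tilde x=(1,x)$. Let $\Lambda$ denote a constant power of $\log d$, which may change from line to line. With probability $1-O(1/d)$ the following hold.

1. For all $i$, we have $|u_i|^2\lesssim\log d$, $|y_i|\le\Lambda$ and $|x_i|^2\le2d$.
2. For all $I\subset[m]$, we have $\|\sum_{i\in I}\tilde x_i\tilde x_i^\top\|\lesssim d+|I|\log d$.
3. For every monomial $\psi$ in $(u,y)$ of degree at most $2K$,
$$\Big\|\frac1m\sum_i\psi(u_i,y_i)\tilde x_i\tilde x_i^\top-\mathbb E[\psi\,\tilde x\tilde x^\top]\Big\|\le\Lambda\sqrt{d/m}.$$

Items 1 and 2 follow from tail bounds, including the one for the norm of a Gaussian matrix, and union bounds. For item 3, use Chebyshev's inequality on the boundedly many averages that involve only $(u,y)$. Then condition on all $(u_i,y_i)$. The $x_i^\perp$ remain independent standard Gaussians with weights at most $\Lambda$, so Bernstein's inequality on a net of the sphere applies.

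Let $\ell(z,g;y)=\frac12\chi(|z|^2/\log^2d)\,|y-g(z)|^2$. By (P1), when $\|g\|\le M$ and $|y|\le\Lambda$, its first three derivatives in $(z,g)$ are at most $\Lambda$ for all $z$. With item 1, this gives $\|\nabla^2V\|\le d^2$.

*The case $E=0$.* By item 1, the truncation is inactive near every $Zu_i$. The untruncated gradient and Hessian of $\ell$ at $(Zu,g)$ are polynomials in $(u,y)$ of degree at most $2K$. By (P1), their coefficients are vectors and operators of bounded norm.

A unit direction $(\Delta W,\Delta g)$ defines a linear map $\Delta:\tilde x\mapsto(\Delta Wx,\Delta g)$ of Frobenius norm one. If $H_\psi$ is the coefficient of $\psi$ in the Hessian, then $\Delta^\top H_\psi\Delta$ has bounded nuclear norm. So item 3 gives
$$\|\nabla^2\tilde f(X,0)-\mathcal H(X)\|\le\Lambda\sqrt{d/m}.$$
The first column of the matrix in item 3 gives the same bound for the gradient.

*General $E$.* Let $I=\{i:|Ex_i^\perp|>\sqrt w\}$. Item 2 gives $\sum_i|Ex_i^\perp|^2\le\Lambda mw^2$, so $|I|\le\Lambda mw$. Moving from $0$ to $E$ changes the Hessian form in the direction $\Delta$ by at most
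$$\frac\Lambda m\sum_i\min(1,|Ex_i^\perp|)\,|\Delta\tilde x_i|^2\le\Lambda\Big(\sqrt w+\frac{d+|I|}m\Big)\le\Lambda\sqrt w .$$
Here we applied item 2 to $I$ and to its complement.

For $m\ge d\log^Cd$ with $C$ large, $\Lambda\sqrt{d/m}\le\xi/2$ and $\Lambda\sqrt w\le\delta/2$. Passing from $\nabla\tilde f$ to $V$ adds only $O(1/d)$ to these two errors. ∎

**Proof of Lemma 2.3.** The bound on $W_0$ is a chi-squared tail bound. For $|z|\le1$, each entry of $g_0(z)$ is Gaussian with variance at most $2^K\beta^2/d$. By (P1), $\|g_0\|$ is at most twice the maximum of $|g_0|$ over a net of constant mesh, which has $e^{O(d)}$ points. A union bound proves (a).

For (b), fix $J$ and $\lambda$ with $\|\lambda\|=1$, and use a basis adapted to $J$. Restrict the form $e\mapsto\lambda((\partial_e^2g_0)\circ J)$ to the kernel of $J^\top$. Its entries on and above the diagonal involve disjoint coefficients of $g_0$. Its matrix is $\sigma_\lambda\beta H$, where $\sigma_\lambda\gtrsim1$ and $H$ is a GOE matrix of size $d-r$ with off-diagonal variance $1/d$.

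Let $\psi(t)=\min(1,(t-\frac12)_+)$. By the semicircle law, $\mathbb E\,\mathrm{tr}\,\psi(H)\gtrsim d$. Moreover, $\mathrm{tr}\,\psi(H)$ is an $O(1)$-Lipschitz function of independent standard Gaussians. By Gaussian concentration, with probability $1-e^{-\Omega(d^2)}$ the matrix $H$ has $\Omega(d)$ eigenvalues above $1/2$.

Take a union bound over a net of pairs $(J,\lambda)$ of small constant mesh, with $J$ measured in operator norm. The net has $e^{O(d)}$ points. By (a) and (P1), the quadratic form on $\mathbb R^d$ is $O(\beta)$-Lipschitz in $(J,\lambda)$, in operator norm. So the conclusion extends from the net to all pairs. ∎
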